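# The strongest transversality condition determined by the linearization in infinite-horizon control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon problems with a free right end and a compact control set. The payoff converges uniformly. Its tails, and the state gradient of its integrand near the optimal trajectory, are bounded by a prescribed discount factor times a subexponential function. The Jacobian of the dynamics is bounded along this trajectory and is continuous there uniformly in time. For every linearization in this class we find all boundary conditions on the adjoint variable that are necessary for optimality. They are exactly the consequences of one condition: the Cauchy formula must hold on the largest exponentially separated subspace whose central exponent is below the discount rate.

We also prove a converse. A control that has a normal multiplier satisfying this condition is locally optimal, in a weighted integral sense, in some problem of the class with the same first-order data. As an application, for a constant discount rate, the linearization guarantees the Aseev–Kryazhimskii formula in this class if and only if its upper central exponent is less than that rate.

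## Introduction

On an infinite interval the maximum principle [1, 2] has no condition at the right end. The obvious candidate $\psi(t)\to0$ can fail [2, 3], and many substitutes have been proposed. Michel [3] obtained $\psi(t)\to0$ from a controllability assumption. Smirnov [4] gave a condition on the Lyapunov exponent of $\psi$. Aseev and Kryazhimskii [5] expressed $\psi$ by a Cauchy formula when the discount dominates the growth of perturbations; see also [6, 7, 8]. Khlopin [9] reduced the necessity of such conditions to the stability of an auxiliary nonlinear system, and looked for conditions that select a single multiplier. His later conditions [10, 11] need no stability, but they involve limits of gradients along perturbed nonlinear trajectories.

The reduction to stability suggests the question that Lyapunov asked about stability itself: what is decided by the first approximation? Given the adjoint equation along an optimal process, which boundary conditions are necessary, and is there a strongest one?

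We answer this for the class $\mathcal P$ described in the abstract and defined in Section 1. No controllability, convexity, stability or Lyapunov regularity is assumed. The linearized system and the discount determine a subspace $E$. Every optimal process has a multiplier that obeys the Cauchy formula on $E$. Conversely, every normalized adjoint solution that obeys it is the only multiplier of an optimal process in some problem with the same linearization (Theorem 1). For normal multipliers and local optimality, the converse holds with all the data of the maximum principle prescribed (Theorem 2). Exact criteria for the Cauchy formula, for normality and for the condition $\psi(t)\to0$ follow in Section 5.

The classification refers to the class $\mathcal P$. We do not assume that second derivatives are bounded uniformly in time, and in our examples they need not be. Stronger conditions may hold in smaller classes.

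Necessity is proved by needle variations and the Lyapunov–Perron method. The converse uses Millionshchikov's rotation method [12] and the weighted neighbourhoods of a control from [9].

## 1. Definitions and notation

Let $\mathbf T=[0,\infty)$ and $\mathbf X=\mathbb R^m$. We write $|\cdot|$ for Euclidean and operator norms. Covectors are rows.

Fix a nondecreasing Lipschitz function $r$ on $\mathbf T$ with $r(0)=0$. The main case is $r(t)=\rho t$ with $\rho\ge0$. Call a function $k$ on $\mathbf T$ *discounted* if $|k(t)|\le C_\varepsilon e^{-r(t)+\varepsilon t}$ for every $\varepsilon>0$.

Let $U$ be a compact subset of a Euclidean space. A control is a measurable map $u:\mathbf T\to U$. Consider the problem
$$\dot x=f(t,x,u),\quad x(0)=0,\qquad J(u)=\int_0^\infty g(t,x_u(t),u(t))\,dt\to\max, \tag{1.1}$$
where $x_u$ is the trajectory of $u$.

**Condition (f).** The maps $f,g,f_x,g_x$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets. Also $|f|\le k(t)(1+|x|)$ with $k$ locally bounded.

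Fix a control $u^0$ and put $x^0=x_{u^0}$. The *linearization* along the pair $(x^0,u^0)$ consists of
$$F(t)=f_x(t,x^0(t),u^0(t)),\qquad b(t)=g_x(t,x^0(t),u^0(t)).$$
Let $A$ solve $\dot A=FA$, $A(0)=1$. Put
$$\Delta f(t,u)=f(t,x^0(t),u)-f(t,x^0(t),u^0(t)),$$
and define $\Delta g$ in the same way.

**Condition (g).** There is a positive nonincreasing discounted function $\omega$, tending to zero, such that for all controls $u$ and all $T$
$$\int_T^\infty\big(|g(t,x_u(t),u(t))|+|g(t,x^0(t),u(t))|\big)\,dt\le\omega(T).$$

**Condition (∂).** The matrix $F$ is bounded, and
$$\sigma(d):=\sup_{t\in\mathbf T,\ |y|\le d}|f_x(t,x^0(t)+y,u^0(t))-F(t)|\to0\quad\text{as } d\to0.$$
For some $d_*>0$, the function $\sup_{|y|\le d_*}|g_x(t,x^0(t)+y,u^0(t))|$ is discounted.

A problem with a distinguished pair is *of class $\mathcal P$* if these three conditions hold. An example is an autonomous system with $g=e^{-\rho t}g_0(x,u)$, $\rho>0$, continuously differentiable data, and all trajectories in one bounded set.

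Two problems are *tangent* if they have the same $U$, the same pair and the same first-order data $F,b,\Delta f,\Delta g$.

A *weight* is a function $w(t,u)\ge0$ that is measurable in $t$, continuous in $u$, bounded on bounded sets, and zero at $u=u^0(t)$. The pair is *locally optimal* if, for some weight $w$,
$$J(u)\le J(u^0)\quad\text{whenever}\quad\int_0^\infty w(t,u(t))\,dt\le1.$$
Every optimal pair is locally optimal.

## 2. The slow subspace $E$

For a projection $P$ of $\mathbf X$, put
$$G(t,s)=\begin{cases}A(t)PA^{-1}(s),&t\ge s,\\-A(t)(1-P)A^{-1}(s),&t<s.\end{cases}$$
Call a subspace *slow* if it is the range of a projection $P$ such that
$$|G(t,s)|\le C\,\frac{\mu(t)}{\mu(s)}\,e^{-\kappa|t-s|},\qquad \limsup_{t\to\infty}\frac{\ln\mu(t)-r(t)}t<0. \tag{2.1}$$
Here $C,\kappa>0$, and $\mu$ is a positive function with $\mu(0)=1$ and $\ln\mu$ Lipschitz. The first inequality says that the system with matrix $F-\dot\mu/\mu$ has an exponential dichotomy. The second implies that $k\mu$ decays exponentially for every discounted $k$.

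The zero subspace is slow, because $F$ is bounded. By (2.1), the ratio $|A(t)v|/\mu(t)$ tends to $0$ for $v$ in the subspace and to $\infty$ for $v$ outside it. So for any two slow subspaces, one contains the other.

Let $E$ be **the largest slow subspace**. It depends only on $F$ and $r$. Fix corresponding $P,\mu,G$, and note that the projections $P(t)=G(t,t)$ are bounded.

We shall show that a single vanishing perturbation destroys discounted integrability in all the complementary directions. This linear fact belongs to the theory of central exponents [13] and is close to results of Millionshchikov [12] and Sergeev [14]. We prove the form that we need.

We use the roughness of dichotomies [15, Lecture 4], [16, Ch. IV]. It states that an exponential dichotomy on $\mathbf T$ persists, with a projection of the same rank, under a bounded perturbation of the matrix that tends to zero at infinity.

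In the next two lemmas, "solution" refers to a system $\dot z=B(t)z$ in $\mathbb R^n$ with $B$ measurable and $|B|\le L$. An *$\varepsilon$-solution* is a nonvanishing, locally absolutely continuous function $y$ with $|\dot y-By|\le\varepsilon|y|$ almost everywhere.

**Lemma 1.** *For each $\varepsilon>0$ there are $\theta\in(0,1/2]$ and an integer $H\ge1$ with the following properties. Let $v,z$ be nonzero solutions and let $t\ge0$.*

*(a) If $|z(t)-v(t)|\le\theta|v(t)|$, then some $\varepsilon$-solution equals $v$ on $[0,t]$ and $z$ on $[t+1,\infty)$.*

*(b) If*
$$\frac{|z(t+H)|}{|z(t)|}\ge\frac12\,\frac{|v(t+H)|}{|v(t)|},$$
*then some $\varepsilon$-solution equals $v$ on $[0,t]$ and a multiple of $z$ on $[t+H+1,\infty)$.*

*Proof.* Choose $\theta$ with $\theta e^{2L}\le\min(1,\varepsilon)/2$. In (a) we have $|z-v|\le\theta e^{2L}|v|$ on $[t,t+1]$. On this interval take $y(s)=v(s)+(s-t)(z(s)-v(s))$. Then $|y|\ge|v|/2$ and $|\dot y-By|=|z-v|\le\varepsilon|y|$.

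For (b), put $c_0=0$ and $c_i=\theta(1+\theta^2)^{i-1}$ for $i\ge1$. Choose $H$ with $c_H\ge2/\theta^2$. Scale $z$ so that $|z(t)|=|v(t)|$.

If the sine of the angle between $v$ and $z$ is at most $\theta$ at one of the times $t,t+1,\dots,t+H$, apply (a) at that time to a multiple of $z$. Otherwise $|v+cz|\ge\theta|c||z|$ at all these times, for every $c$. Then (a) leads from $v+c_iz$ to $v+c_{i+1}z$ at time $t+i$, for $i=0,\dots,H-1$. At time $t+H$ we have $|v|\le2|z|\le\theta|v+c_Hz|$. One more use of (a) leads to $c_Hz$. $\square$

**Lemma 2.** *Suppose that the system has no nonzero slow subspace for $r=0$. Let $z_*$ be a nonzero solution, let $\varepsilon,R>0$ and let $s\ge0$. Then there is an $\varepsilon$-solution $y$ that eventually equals a multiple of $z_*$ and satisfies $\int_s^\infty|y|\,dt>R|y(s)|$.*

*Proof. Step 1: an order on solutions.* For nonzero solutions write $v\rightsquigarrow z$ if, for all $\varepsilon'>0$ and $s'\ge0$, some $\varepsilon'$-solution equals $v$ on $[0,s']$ and eventually equals a multiple of $z$. This relation is reflexive and transitive.

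If $v\not\rightsquigarrow z$, then for some $H$ the inequality in Lemma 1(b) fails for all large $t$. Hence $|z(t)|/|v(t)|\to0$. In particular, any two solutions are comparable.

The set $D(z)=\{0\}\cup\{v:v\rightsquigarrow z\}$ is a linear space. Indeed, let $v=v_1+v_2\ne0$ with nonzero $v_1,v_2\in D(z)$. The ratios $|v_i|/|v|$ cannot both tend to zero, so $v\rightsquigarrow v_i\rightsquigarrow z$ for some $i$.

The spaces $D(z)$ are nested. Let $D=D(v_0)$ be the smallest. Then $D\ne0$, and $v\rightsquigarrow z$ for every nonzero $v\in D$ and every nonzero $z$.

*Step 2: uniform separation.* Let $D'$ be a complement of $D$ in the space of solutions. We claim that for some integer $H\ge1$ and some $s_2$,
$$\frac{|v(t+H)|}{|v(t)|}\le\frac12\,\frac{|z(t+H)|}{|z(t)|}\qquad(t\ge s_2,\ \ 0\ne v\in D,\ \ 0\ne z\in D'). \tag{2.2}$$
This is vacuous if $D'=0$. Otherwise let $D(z_0)$ be the second smallest of the nested spaces. Then $z_0\notin D$, and $z_0\rightsquigarrow z$ for every $z\notin D$.

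Choose $\varepsilon_1,s_1$ witnessing $z_0\not\rightsquigarrow v_0$, and take $H$ from Lemma 1 for $\varepsilon_1$. Consider the $\varepsilon_1$-solutions that equal $z_0$ on $[0,s_1]$. For each nonzero $z\in D'$, one of them reaches a multiple of $z$ in finite time. By Lemma 1(a), multiples of all solutions near $z$ can be reached one time unit later. By compactness of the unit sphere of $D'$, all directions in $D'$ can be reached by a common time $s_2$.

If (2.2) failed, we could pass from $z_0$ to $z$, then to $v$ by Lemma 1(b), and then to $v_0$. This contradicts the choice of $\varepsilon_1,s_1$.

*Step 3: growth rates in $D$.* Let $\ell$ be a positive integer multiple of $H$. Then (2.2) also holds with $\ell$ in place of $H$. Put
$$m_i=\max_{0\ne v\in D}\frac{|v((i+1)\ell)|}{|v(i\ell)|}.$$
We claim that
$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\ln m_i\ge0. \tag{2.3}$$
Otherwise this limit is less than $-\eta$ for some $\eta\in(0,\ln2)$. Let $\ln\mu_1$ be piecewise linear, zero at $0$, with increment $\ln m_i+\eta$ on $[i\ell,(i+1)\ell]$. Then $\limsup t^{-1}\ln\mu_1(t)<0$.

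On each such interval, $|v|/\mu_1$ is multiplied by at most $e^{-\eta}$ for $v\in D$. After time $s_2$, the ratio $|z|/\mu_1$ is multiplied by at least $2e^{-\eta}$ for $z\in D'$. Moreover, if $t\ge s_2$ and $|v(t)|=|z(t)|=1$, then
$$e^{L\ell}|z(t)-v(t)|\ge|z(t+\ell)|-|v(t+\ell)|\ge\tfrac12e^{-L\ell}.$$
So the projections associated with $D\oplus D'$ are bounded in time. These facts give (2.1) with $r=0$. Thus the initial values of $D$ form a nonzero slow subspace, a contradiction.

*Step 4: a growing $\varepsilon$-solution.* Take $\theta$ from Lemma 1 for $\varepsilon/2$. Choose $\ell$ so large that $\ell^{-1}\ln\theta>-\varepsilon/2$.

Starting from $v_0$, define $v_i\in D$ inductively. Let $e_i\in D$ attain $m_i$, with $|e_i(i\ell)|=|v_i(i\ell)|$. For one choice of sign, $v_{i+1}=v_i\pm\theta e_i$ satisfies
$$|v_{i+1}((i+1)\ell)|\ge\theta m_i|v_i(i\ell)|.$$
Lemma 1(a) joins these solutions into an $\varepsilon/2$-solution $y_0$ with $y_0(i\ell)=v_i(i\ell)$.

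By (2.3), the $\varepsilon$-solution $y=e^{\varepsilon t/2}y_0$ is unbounded. Since $|\dot y|\le(L+\varepsilon)|y|$, it is not integrable. Stop it at a time $k\ell$ with $\int_s^{k\ell}|y|>R|y(s)|$, and continue it using $v_k\rightsquigarrow z_*$. $\square$

**Proposition 1.** *There is a bounded measurable matrix function $Q$ with $Q(t)\to0$ and $P(t)Q(t)=Q(t)P(t)=0$ such that*
$$\int_0^\infty e^{-r(t)}|q(t)|\,dt=\infty$$
*for every nonzero solution of $\dot q=(F+Q)q$ with $P(t)q(t)\equiv0$.*

*Proof.* If $E=\mathbf X$, take $Q=0$. Otherwise let the columns of $O(0)$ be an orthonormal basis of $\ker P$. Gram–Schmidt orthogonalization gives
$$A(t)O(0)=e^{r(t)}O(t)Y(t),$$
where $O(t)$ has orthonormal columns and $Y(t)$ is upper triangular.

Put $B=\dot YY^{-1}$. Then $FO=\dot rO+\dot O+OB$, so $B+B^\top=O^\top(F+F^\top)O-2\dot r$. Being triangular, $B$ is bounded. The substitution $q=e^rOz$ turns $\dot z=(B+Q')z$ into $\dot q=(F+Q)q$, where $Q=OQ'O^\top(1-P(t))$. It therefore suffices to find a bounded $Q'\to0$ such that $B+Q'$ has no nonzero integrable solution.

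First we check that $B$ has no nonzero slow subspace for $r=0$. Suppose it has one, with data $P_1,\mu_1$, and put $\tilde\mu=e^r\mu_1$. A nonzero solution $z$ starting in this subspace gives $q=e^rOz$ with
$$C^{-1}\frac{\mu(t)}{\mu(s)}\le\frac{|q(t)|}{|q(s)|}\le C'\frac{\tilde\mu(t)}{\tilde\mu(s)}\qquad(t\ge s).$$
Hence the estimate (2.1) for $A(t)PA^{-1}(s)$, $t\ge s$, also holds with $\tilde\mu$. For $Z=P_1$ and for $Z=1-P_1$ we have
$$A(t)O(0)ZO(0)^\top(1-P)A^{-1}(s)=e^{r(t)-r(s)}O(t)Y(t)ZY^{-1}(s)O(s)^\top(1-P(s)).$$
So the projection $P+O(0)P_1O(0)^\top(1-P)$ satisfies (2.1) with $\tilde\mu$. This contradicts the maximality of $E$.

Among all bounded perturbations of $B$ tending to zero, choose one that minimizes the dimension $k$ of the space of integrable solutions. Rename the perturbed matrix $B$. By roughness, Lemma 2 still applies. Suppose $k\ge1$.

We construct times $0=s_1<s_2<\dots\to\infty$ and a further perturbation $Q'$ with $|Q'|\le1/j$ on $[s_j,s_{j+1})$. Assume that $Q'$ is defined on $[0,s_j)$. Apply Lemma 2 to a nonzero integrable solution, with $s=s_j$, $\varepsilon=1/j$ and $R=je^{(L+1)s_j}$.

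On $[s_j,\infty)$ put provisionally $Q'=(\dot y-By)y^\top/|y|^2$. This function has compact support. Redefine $y$ on $[0,s_j]$ so that it solves the perturbed system. The integrable solutions of this system form a space of dimension $k$. It contains $y$, and $\int_0^\infty|y|>j|y(0)|$.

Every other $k$-dimensional space of solutions contains a nonintegrable one. By compactness of the Grassmannian, there is $s_{j+1}>s_j+1$ such that every $k$-dimensional space of solutions contains some $z$ with
$$\int_0^{s_{j+1}}|z|\,dt>j|z(0)|. \tag{2.4}$$
Keep $Q'$ on $[0,s_{j+1})$ and proceed to the next step.

The final perturbation tends to zero. By minimality, the final system has a $k$-dimensional space of integrable solutions. On this space $\int_0^\infty|z|\le C|z(0)|$ for some $C$, which contradicts (2.4) for $j>C$. Thus $k=0$. $\square$

## 3. Relations of the maximum principle

Along the pair $(x^0,u^0)$, consider the relations
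$$\dot\psi=-\psi F-\lambda b, \tag{3.1}$$
$$\lambda\ge0,\qquad\lambda+|\psi(0)|=1, \tag{3.2}$$
$$\psi(t)\Delta f(t,u)+\lambda\Delta g(t,u)\le0\quad\text{for almost all } t \text{ and all } u\in U. \tag{3.3}$$
A solution $(\lambda,\psi)$ of all three is a *multiplier*. It is *normal* if $\lambda>0$ and *abnormal* otherwise. Tangent problems have the same multipliers. Put
$$\psi_*(t)=\int_0^\infty b(s)G(s,t)\,ds.$$

**Proposition 2.** *For a solution of (3.1), the following four properties are equivalent:*
$$\psi(t)A(t)v\to0\quad\text{for all } v\in E; \tag{3.4}$$
$$\psi(0)v=\lambda\int_0^\infty b(t)A(t)v\,dt\quad\text{for all } v\in E; \tag{3.5}$$
$$\psi(t)=\psi(0)(1-P)A^{-1}(t)+\lambda\psi_*(t)\quad\text{for all } t; \tag{3.6}$$
$$\mu(t)\psi(t)\to0. \tag{3.7}$$

*Proof.* The function $|b|\mu$ is integrable, and $\psi(t)A(t)=\psi(0)-\lambda\int_0^tbA$. This gives (3.4) ⇒ (3.5). Multiplying the same identity by $P$ and by $1-P$ gives (3.5) ⇒ (3.6). From (3.6) and (2.1),
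$$\mu(t)|\psi(t)|\le C|\psi(0)|e^{-\kappa t}+C|\lambda|\int_0^\infty|b(s)|\mu(s)e^{-\kappa|t-s|}ds\to0.$$
Finally, (3.7) ⇒ (3.4), because $|A(t)v|\le C\mu(t)|v|$ on $E$. $\square$

We call such solutions *transversal*. They form a linear space of dimension $1+\operatorname{codim}E$, which contains $(1,\psi_*)$.

We use the standard lemma on needle variations [1, Ch. 2]. Let $\Theta$ be the set of positive Lebesgue points of the map $t\mapsto(\Delta f,\Delta g)(t,\cdot)\in C(U,\mathbb R^{m+1})$. It has full measure.

Take $(\tau_i,u_i)\in\Theta\times U$ for $i=1,\dots,n$, and take $\tau>\max\tau_i$. For small $\alpha\in\mathbb R^n_+$, replace $u^0$ by $u_i$ on an interval of length $\alpha_i$ at $\tau_i$. Intervals with equal $\tau_i$ are placed side by side. Let $\xi(\alpha)$ and $c(\alpha)$ be the resulting increments of $x(\tau)$ and of the payoff on $[0,\tau]$. The lemma says that they are continuous in $\alpha$ and that
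$$\xi(\alpha)=\Xi\alpha+o(|\alpha|),\qquad c(\alpha)=\Gamma\alpha+o(|\alpha|).$$
Here $\Xi,\Gamma$ are linear, and every solution of (3.1) satisfies
$$\psi(\tau)\Xi\alpha+\lambda\Gamma\alpha=\sum_i\alpha_i\big(\psi(\tau_i)\Delta f(\tau_i,u_i)+\lambda\Delta g(\tau_i,u_i)\big). \tag{3.8}$$

## 4. Transversality conditions

**Proposition 3.** *In a problem of class $\mathcal P$, a locally optimal pair has a transversal multiplier.*

*Proof.* Suppose not. The transversal solutions satisfying (3.2) form a compact set, and each violates (3.3) at some point of $\Theta\times U$. So there are finitely many points $(\tau_i,u_i)$ such that each of these solutions violates (3.3) at one of them. Use these points for the needle variations.

Put $\Lambda=\int_\tau^\infty b(t)G(t,\tau)\,dt$, and consider the linear map
$$\mathcal M\alpha=\big((1-P(\tau))\Xi\alpha,\ \Gamma\alpha+\Lambda\Xi\alpha\big)\in\ker P(\tau)\times\mathbb R.$$
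The point $(0,1)$ is interior to the convex cone $\mathcal M(\mathbb R^n_+)$. Otherwise some nonzero functional $(\pi,\lambda)$ with $\lambda\ge0$ is nonpositive on this cone. The solution of (3.1) with $\psi(\tau)=\pi(1-P(\tau))+\lambda\Lambda$ is then nonzero and transversal. By (3.8) it satisfies (3.3) at every $(\tau_i,u_i)$, which is impossible.

Interpolating over a simplex, we obtain a closed ball $Z$ about zero in $\ker P(\tau)$ and an affine map $\alpha:Z\to\mathbb R^n_+$ with
$$\mathcal M\alpha(\zeta)=(\zeta,1). \tag{4.1}$$

Next we match the size of the variation to the horizon. Put $\bar\mu(T)=\max_{[0,T]}\mu$. Since $\omega$ decreases to zero and $\omega\mu\to0$, we have $\omega\bar\mu\to0$. Let $\delta=(\omega(T)/\bar\mu(T))^{1/2}$. As $T\to\infty$,
$$\omega(T)=o(\delta),\qquad\delta\bar\mu(T)\to0. \tag{4.2}$$
All estimates below are uniform in $\zeta\in Z$. Put $\xi_\zeta=\xi(\delta\alpha(\zeta))$, so that $\xi_\zeta=O(\delta)$.

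Let $N(t,y)=f(t,x^0+y,u^0)-f(t,x^0,u^0)-F(t)y$. On $[\tau,T]$ consider the equation
$$y(t)=G(t,\tau)\xi_\zeta+\int_\tau^TG(t,s)N(s,y(s))\,ds.$$
Use the norm $\sup|y|/\mu$. The first term has norm at most $C_1\delta$. On the ball of radius $2C_1\delta$ we have $|y(t)|\le d_T:=2C_1\delta\bar\mu(T)$, and $d_T\to0$. On this ball the integral operator has Lipschitz constant at most $2C\sigma(d_T)/\kappa$, which tends to zero.

For large $T$, the contraction principle gives a solution $y_\zeta$ that is continuous in $\zeta$. It satisfies $\dot y=Fy+N(t,y)$ and
$$P(\tau)y_\zeta(\tau)=P(\tau)\xi_\zeta,\qquad|y_\zeta(t)-G(t,\tau)\xi_\zeta|\le o(\delta)\mu(t). \tag{4.3}$$
By (4.1) and (4.3), the continuous map
$$\zeta\mapsto\zeta-\delta^{-1}(1-P(\tau))\big(\xi_\zeta-y_\zeta(\tau)\big)$$
is $o(1)$ on $Z$. By Brouwer's theorem it has a fixed point $\zeta$, and there $\xi_\zeta=y_\zeta(\tau)$. The corresponding needle variation $u$ therefore has the trajectory $x^0+y_\zeta$ on $[\tau,T]$.

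By (∂) and dominated convergence,
$$\int_0^\infty\mu(t)\sup_{|y|\le d_T}|g_x(t,x^0+y,u^0)-b(t)|\,dt\to0.$$
So the increment of the payoff on $[\tau,T]$ equals
$$\int_\tau^Tb\,y_\zeta\,dt+o(\delta)=\delta\Lambda\Xi\alpha(\zeta)+o(\delta).$$
The increment after $T$ is at least $-2\omega(T)$. By (4.1) and (4.2), $J(u)-J(u^0)\ge\delta-o(\delta)>0$. For every weight, $\int w(t,u(t))\,dt=O(\delta)$. This contradicts local optimality. $\square$

### Problems with a prescribed multiplier

We now construct nonlinear terms that vanish in a very thin tube around the trajectory. Outside the tube they switch on the perturbation $Q$ and a penalty. The tube narrows so fast that the penalty outweighs every gain while the deviation is still small.

**Proposition 4.** *Let $F$ be bounded and $b$ discounted, both measurable. Let $(1,\psi_j)$, $j\ge0$, be transversal solutions of (3.1). Then there exist:*

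- *functions $N(t,y)$ and $h(t,y)$, measurable in $t$ and $C^\infty$ in $y$;*
- *positive numbers $\varepsilon_j\downarrow0$;*
- *a positive nondecreasing function $W$ on $\mathbf T$,*

*with the following properties.*

1. *$N(t,0)=0$, the derivative $N_y$ is bounded, and $\sup_{t,\,|y|\le d}|N_y|\to0$ as $d\to0$.*
2. *$h(t,0)=0$, $h_y(t,0)=b(t)$, $|h_y|\le C(|b|+e^{-r})$ and $|h|\le2e^{-r(t)}(1+t)^{-2}$.*
3. *Suppose that measurable functions $\varphi:\mathbf T\to\mathbf X$ and $\gamma:\mathbf T\to\mathbb R$ satisfy*
$$\int_0^\infty W(|\varphi|+|\gamma|)\,dt\le1,\qquad\int_0^t(\psi_j\varphi+\gamma)\,ds\le\varepsilon_j\quad\text{for all } j,t. \tag{4.4}$$
*Then the solution of $\dot y=Fy+N(t,y)+\varphi$, $y(0)=0$, satisfies $\int_0^\infty(\gamma+h(t,y))\,dt\le0$.*

*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth function $\vartheta$ with $\vartheta(s)=s$ on $[-1,1]$, $|\vartheta|\le2$ and $0\le\vartheta'\le1$. Take $Q$ from Proposition 1, and put
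$$\beta(t)=\frac{e^{-r(t)}}{(1+t)^2},\qquad M(t)=\Big(1+\sup_s|1-P(s)|\Big)\big(|b(t)|+e^{-r(t)}\big).$$
We shall choose times $T_j\uparrow\infty$ and numbers $d_j\downarrow0$. With $d(t)=d_j$ on $[T_j,T_{j+1})$, define
$$N=\chi\Big(\frac{|y|}{d(t)}\Big)Q(t)y,\qquad h_0=b(t)y-M(t)\chi\Big(\frac{|y|}{d(t)}\Big)|y|,\qquad h=\beta\,\vartheta(h_0/\beta).$$
There is $c\ge1$, depending only on $\chi$, such that $|N_y|\le c|Q|$ and $|\partial_yh_0|\le cM$. Property 2 follows. Property 1 holds because $Q\to0$ and $N=0$ for $t<T_{j+1}$, $|y|\le d_j$. Put $L=\sup(|F|+c|Q|)$.

*Choice of the parameters.* Let $T_0=0$ and $T_1=1$. Given $S=T_{j+1}$, put
$$\eta_j=\tfrac12e^{-r(S+1)-L(S+1)}.$$
Choose $T_{j+2}\ge S+1$ so large that two estimates hold. The first is
$$\int_S^{T_{j+2}}e^{-r}|q|\,dt\ge e^{LS}\Big(\max_{[0,S]}|\psi_j|+\int_0^S|b|\Big)|q(S)| \tag{4.5}$$
for all solutions of $\dot q=(F+Q)q$ with $P(S)q(S)=0$. This is possible by Proposition 1 and compactness of the unit sphere. The second, possible by (2.1), is
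$$\int_{T_{j+2}}^\infty|b(t)|\,|G(t,s)|\,dt\le\eta_j\qquad(s\le S). \tag{4.6}$$

Now choose the $d_j$ successively, each sufficiently small. With $\varepsilon_j=\eta_jd_j/3$, we can arrange that
$$2cM(t)e^{LT_{j+3}}d_j\le\beta(t)\quad(t\le T_{j+3}),\qquad2d_{j+1}\le e^{-LT_{j+2}}d_j, \tag{4.7}$$
$$\int_{T_{j+2}}^\infty2d(t)|b(t)|\,dt\le\varepsilon_j,\qquad d_j|\psi_j(T_j)|\to0. \tag{4.8}$$
Finally, choose a nondecreasing step function $W$ with
$$\varepsilon_jW(T_j)\ge1+ce^{LT_{j+2}}\int_0^{T_{j+2}}M\,dt. \tag{4.9}$$

*Trajectories that stay in the tube.* As long as $|y|<d(t)$, we have $N=0$ and, by (4.7), $h=by$. Up to the first exit time, (3.1) and (4.4) therefore give
$$\int_0^t(\gamma+h)\,ds=\int_0^t(\gamma+\psi_j\varphi)\,ds-\psi_j(t)y(t)\le\varepsilon_j-\psi_j(t)y(t). \tag{4.10}$$
If there is no exit, take $t=T_j$ and let $j\to\infty$. By (4.8), the total integral is nonpositive.

*Trajectories that leave the tube.* Let $t_0\in[T_j,T_{j+1})$ be the first time with $|y(t_0)|\ge d(t_0)$. Put $a=|y(t_0)|$, $S=T_{j+1}$ and $T=T_{j+2}$. Then $d_j\le a\le d_{\max(j-1,0)}$.

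Let $\bar y$ solve the equation without $\varphi$, with $\bar y(t_0)=y(t_0)$. By (4.4), $\int_{t_0}^\infty(|\varphi|+|\gamma|)\le1/W(T_j)\le a$. So on $[t_0,T]$,
$$|y-\bar y|\le e^{LT}/W(T_j),\qquad|y|\le2e^{LT}a.$$
By (4.7), $h=h_0$ along $y$ on this interval. By (4.9),
$$\int_{t_0}^\infty|\gamma|\,dt+\int_{t_0}^T|h_0(t,y)-h_0(t,\bar y)|\,dt\le\varepsilon_j.$$
For all $t$ and $y$ we have $h\le\max(h_0,0)\le2d(t)|b(t)|$. Hence $\int_T^\infty h\le\varepsilon_j$ by (4.8). Together with (4.10), this gives
$$\int_0^\infty(\gamma+h)\,dt\le3\varepsilon_j+I,\qquad I=-\psi_j(t_0)y(t_0)+\int_{t_0}^Th_0(t,\bar y)\,dt.$$

It remains to estimate $I$. Write $\bar y=p+q$ with $p=P(t)\bar y$. Then $p(t)=G(t,t_0)y(t_0)$ and $\dot q=(F+\chi Q)q$. On $[S,T]$ we have $|\bar y|\ge e^{-LT}d_j\ge2d_{j+1}$, so $\chi=1$ there. Transversality gives $\psi_j(t_0)p(t_0)=\int_{t_0}^\infty bp\,dt$. Therefore
$$I\le-\psi_j(t_0)q(t_0)+\int_{t_0}^Tbq\,dt-\int_T^\infty bp\,dt-\int_S^TM|\bar y|\,dt.$$
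By the definition of $M$,
$$M|\bar y|\ge(|b|+e^{-r})|q|+e^{-r}|\bar y|.$$
Also $|q|\le e^{LS}|q(S)|$ on $[t_0,S]$. So by (4.5) the terms containing $q$ have a nonpositive sum. Using (4.6) for the term with $p$, we get
$$I\le\eta_ja-\int_S^{S+1}e^{-r}|\bar y|\,dt\le\eta_ja-2\eta_ja\le-3\varepsilon_j.\qquad\square$$

### The complete list of boundary conditions

Fix $(F,b)$. By a *boundary condition* we mean an arbitrary set of solutions of (3.1), (3.2). Call it *necessary for $(F,b)$* if, in every problem of class $\mathcal P$ whose pair is optimal and has linearization $(F,b)$, some multiplier belongs to this set.

**Theorem 1.** *Let $F$ be a bounded measurable matrix function and $b$ a discounted measurable covector function. A boundary condition is necessary for $(F,b)$ if and only if it contains every transversal solution of (3.1), (3.2).*

*Moreover, each such solution, normal or abnormal, is the only multiplier of an optimal pair in some problem of class $\mathcal P$ with linearization $(F,b)$ and with data of class $C^\infty$ in $x$.*

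*Proof.* In view of Proposition 3, it suffices to prove the second assertion. Let $(\lambda,\psi)$ be the given solution. We take $x^0=0$, $u^0=0$, $U\subset\mathbf X$ and
$$f=F(t)x+N(t,x)+\mathbf 1_{[0,1)}(t)A(t)u,\qquad g=h(t,x)+\mathbf 1_{[0,1)}(t)\gamma_0(t,u),$$
with $N,h$ from Proposition 4. For the functions $\gamma_0$ chosen below, this problem is of class $\mathcal P$ and has linearization $(F,b)$.

*The case $\lambda>0$.* Take $\psi_j=\psi/\lambda$ and $\gamma_0=-\psi(t)A(t)u/\lambda$. Let $U$ be a ball about zero. If its radius is small, (4.4) holds for every control, so $u^0$ is optimal.

Let $(\lambda',\psi')$ be any multiplier. Then $\psi'=\lambda'\psi/\lambda+\pi A^{-1}$ for a constant covector $\pi$. Condition (3.3) reads $\pi u\le0$ on $U$. Thus $\pi=0$, and (3.2) gives $(\lambda',\psi')=(\lambda,\psi)$.

*The case $\lambda=0$.* Here $\psi A\equiv\psi(0)$. Take $\psi_j=\psi_*+j\psi$, and put
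$$\nu(s)=\inf_{j\ge0}(js+\varepsilon_j),\qquad s\ge0.$$
This function is concave and continuous, and $\nu(0)=0$. Since $\nu(s)\ge\min(js,\varepsilon_j)$ for each $j$, we have $\nu(s)/s\to\infty$ as $s\downarrow0$. Let
$$U=\{u:|u|\le\varrho,\ \psi(0)u\le0\},\qquad\gamma_0=-\psi_*(t)A(t)u+\nu(-\psi(0)u).$$
With $s=-\psi(0)u$, we have $\psi_jAu+\gamma_0=\nu(s)-js\le\varepsilon_j$. For small $\varrho$, (4.4) again holds for every control, so $u^0$ is optimal.

Any multiplier has the form $\psi'=\lambda'\psi_*+\pi A^{-1}$. Condition (3.3) reads $\pi u+\lambda'\nu(-\psi(0)u)\le0$ on $U$. The infinite slope of $\nu$ at zero forces $\lambda'=0$. Then $\pi$ is a positive multiple of $\psi(0)$, and (3.2) gives $\psi'=\psi$. $\square$

We can also prescribe the dependence on the control.

**Theorem 2.** *Consider a problem of class $\mathcal P$, with a pair that need not be optimal.*

1. *If the pair is locally optimal in some tangent problem of class $\mathcal P$, then it has a transversal multiplier.*
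2. *If the pair has a normal transversal multiplier, then it is locally optimal in some tangent problem of class $\mathcal P$.*

*In particular, if there is no abnormal transversal multiplier, then solvability of (3.1)–(3.4) is equivalent to local optimality in some tangent problem of class $\mathcal P$.*

*Proof.* The first assertion is Proposition 3. For the second, apply Proposition 4 with $\psi_j=\psi/\lambda$. With $y=x-x^0(t)$, put
$$\tilde f=f(t,x^0(t),u)+F(t)y+N(t,y),\qquad\tilde g=g(t,x^0(t),u)+h(t,y).$$
This is a tangent problem of class $\mathcal P$. Condition (g) holds for it with the function $2\omega(T)+2e^{-r(T)}/(1+T)$.

Take the weight $w=W(t)(|\Delta f|+|\Delta g|)$, and let $\int w(t,u(t))\,dt\le1$. By (3.3), the functions $\varphi=\Delta f(t,u(t))$ and $\gamma=\Delta g(t,u(t))$ satisfy (4.4). Hence $\tilde J(u)\le\tilde J(u^0)$. $\square$

**Remark 1.** Normality is needed in the second assertion. Take $\dot x=2x$, $g=e^{-t}u$, $U=[0,1]$, $u^0=0$ and $r(t)=t$. Then $E=0$, and $(0,e^{-2t})$ is a transversal multiplier. In every tangent problem, increasing $u$ leaves the trajectory unchanged and raises the payoff.

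**Remark 2.** The requirement $\sigma(d)\to0$ cannot be replaced by boundedness of $f_x$. Repeat the construction with $P=0$ and with the constant scalar matrix $Q=\sup|F|+\operatorname{Lip}r$. Only the requirement on $\sigma$ is lost. Every solution of (3.1), (3.2) then occurs as the only multiplier of an optimal pair, so no nontrivial boundary condition is necessary in that larger class.

## 5. The Cauchy formula for the adjoint variable

In this section $r(t)=\rho t$. The formula of Aseev and Kryazhimskii is
$$\lambda>0,\qquad\psi(t)=\lambda\int_t^\infty b(s)A(s)\,ds\;A^{-1}(t). \tag{5.1}$$
Vinograd's upper central exponent [13] is
$$\Omega(F)=\inf_a\ \limsup_{t\to\infty}\frac1t\int_0^ta(s)\,ds.$$
The infimum is over bounded measurable $a$ such that $|A(t)A^{-1}(s)|\le C_a\exp\int_s^ta$ for all $t\ge s$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following are equivalent:*

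1. *$\Omega(F)<\rho$;*
2. *the integral in (5.1) converges, and (5.1) is necessary for $(F,b)$;*
3. *some boundary condition that selects a single solution is necessary for $(F,b)$;*
4. *the condition $\lambda>0$ is necessary for $(F,b)$.*

*Proof.* By (2.1) with $P=1$, the first statement means that $E=\mathbf X$. In that case (3.6) is (5.1), and there is exactly one normalized transversal solution. If $E\ne\mathbf X$, there are both normal and abnormal ones. Apply Theorem 1. $\square$

Thus in the class $\mathcal P$ the Cauchy formula is the only rule that can select one multiplier from the linearization alone.

Conditions with a matrix factor were introduced in [9]. Their limit form is settled by (3.6) and Theorem 1.

**Corollary 2.** *Under the assumptions of Theorem 1, let $K(t)$ be any matrix function. The condition $\psi(t)K(t)\to0$ is necessary for $(F,b)$ if and only if*
$$(1-P)A^{-1}(t)K(t)\to0\qquad\text{and}\qquad\psi_*(t)K(t)\to0.$$

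For $K=1$ this decides whether $\psi(t)\to0$ is necessary.

The dominating discount hypotheses in [5, 6, 7] and the continuity hypotheses in [9, 10] concern trajectories other than the optimal one. They use nonlinear information, so they can apply to particular problems with $\Omega(F)\ge\rho$. Corollary 1 needs no bound on the growth of variations along those trajectories. When the discount dominates only some directions, (3.5) still gives the formula on $E$.

**Example 1.** Let $F(t)\to\bar F$, let $e^{\rho t}b(t)$ be bounded, and suppose that no eigenvalue of $\bar F$ has real part $\rho$. By roughness, $F-\rho$ has an exponential dichotomy. Its stable subspace is slow, and all other solutions grow faster than $e^{\rho t}$. So this subspace is $E$, and
$$|G(s,t)|\le Ce^{\rho(s-t)-\kappa|s-t|}.$$
By (3.6) and (3.4), a solution is transversal exactly when $e^{\rho t}\psi(t)$ is bounded. Boundedness of the current-value shadow price is therefore necessary, without controllability or concavity. No stronger boundary condition is necessary for $(F,b)$.

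**Example 2.** Lyapunov exponents cannot replace central exponents, even for a regular diagonal system. Let $\varsigma(t)=(-1)^k$ on $[k^2,(k+1)^2)$, and take
$$F=\operatorname{diag}(-1+3\varsigma,\,-1-3\varsigma),\qquad b=0,\qquad\rho=1.$$
Since $\int_0^t\varsigma=O(\sqrt t)$, every nonzero solution has size $e^{-t+O(\sqrt t)}$. Both Lyapunov exponents equal $-1$, and no one-dimensional subspace is slow.

On the other hand, $|A((k+1)^2)A^{-1}(k^2)|=e^{2(2k+1)}$, which gives $\Omega(F)=2$. Hence $E=0$.

The Cauchy integral vanishes identically, and all solutions of the linearized system decay exponentially. Nevertheless, by Theorem 1, every normalized pair $(\lambda,\psi(0)A^{-1})$ is the only multiplier of an optimal pair in some problem of class $\mathcal P$. If $\psi(0)\ne0$, this multiplier grows like $e^{t+O(\sqrt t)}$.
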